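\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Exact Minimax Constants and the Price of Adaptation under Wasserstein Distance in Functional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax risk for estimating a probability measure in the Wasserstein distance of order $p$, under the moment conditions introduced by Lei. The moment has order $q>p$ and is taken of the gauge of a compact, convex, symmetric, infinite dimensional subset of a separable Banach space. The risk is given by a fractional covering radius of that set. For Hilbert space ellipsoids with polynomially or geometrically decaying axes the constant is explicit, and in the polynomial case the empirical measure does not attain it. In a uniformly convex space, a single estimator attains the exact constant for all such sets whose covering radii satisfy a slow variation condition. In a space containing $c_0$ isometrically, such as $C[0,1]$, we construct a family of sets satisfying the same condition over which adaptation costs a factor of exactly two.
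\end{abstract}

\section{Introduction}
Let $\X$ be a separable Banach space and $1\le p<\infty$. The Wasserstein distance between probability measures $\mu,\nu$ on $\X$ is
$$
W_p(\mu,\nu)=\inf\left\{(\E\|X-Y\|^p)^{1/p}:~X\sim\mu,~Y\sim\nu\right\}.
$$
Given $n$ independent observations from $\mu$, the usual estimate of $\mu$ is their empirical measure $\hat\mu$. The order of $\E W_p(\hat\mu,\mu)$ was studied in \cite{Dudley,BLG,FG,WB}, and explicit constants in $\mathbb R^d$ appear in \cite{Fournier}. Lei \cite{Lei} treated unbounded functional spaces through a moment condition $\|\rho(X)\|_q\le M$, where $\rho$ is a homogeneous functional stronger than the norm. When the unit ball of $\rho$ is an ellipsoid in $\ell_2$ with axes $m^{-b}$ or $\gamma^{-(m-1)}$, his Theorems 4.1 and 4.2 show that the worst-case error of $\hat\mu$ has order
$$
M(\log n)^{-b}\qquad\text{or}\qquad Me^{-\sqrt{2\log\gamma\log n}}\,,
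$$
respectively. Singh and P\'oczos \cite{SP} gave lower bounds for arbitrary estimators in terms of packing radii, which show that such orders cannot be improved.

This leaves the constants and the choice of estimator. In this paper we determine the best constant that any estimator can achieve, and ask whether it can be achieved without knowing $\rho$. In the Gaussian white noise model, the analogous questions were answered by Pinsker \cite{Pinsker} and by Efromovich and Pinsker \cite{EP}.

\subsection{Motivating examples.}
\textit{Example 1. Sample size.} If the risk is asymptotic to $c(\log n)^{-b}$, then accuracy $\eps$ requires $\log n\sim(c/\eps)^{1/b}$. An estimator whose constant is too large by a factor $a>1$ therefore needs $n^{a^{1/b}+o(1)}$ observations to match an efficient estimator with $n$. At these rates the constant decides the exponent of the sample size.

\textit{Example 2. An unknown basis.} For functional data, the natural ellipsoid is aligned with the principal components of $\mu$ \cite[Section 4.3]{Lei}, so its orientation and its axes are unknown. The empirical measure needs neither. A useful replacement should not need them either.

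\subsection{Overview of results.}
In Section \ref{sec:general} we assume that $B=\{\rho\le1\}$ is compact, convex, symmetric and infinite dimensional. For $1\le p<q\le\infty$ we prove (Theorem \ref{thm:minimax})
$$
\inf_{\tilde\mu}\ \sup_{\|\rho(X)\|_q\le M}\E W_p(\tilde\mu,\mu)\sim M\eps_n(B)\,,
$$
where $\eps_n(B)$ is the radius at which the fractional covering number of $B$ reaches $n$. In particular, the leading term depends on neither $p$ nor $q$.

In Section \ref{sec:adapt} we construct an estimator that does not use $B,M,p$ or $q$. In a uniformly convex space it satisfies an oracle inequality with leading constant tending to one (Theorem \ref{thm:oracle}). It attains the minimax constant there whenever $\eps_{\lceil n/\log n\rceil}(B)\sim\eps_n(B)$. In a general space it comes within a factor two for these sets. An example shows that no estimator can improve this factor when $\X$ contains $c_0$ isometrically (Theorem \ref{thm:c0}).

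In Section \ref{sec:function} we evaluate the risk for ellipsoids. For Lei's two classes it is asymptotic to
$$
M\left(\frac b{\log n}\right)^b\qquad\text{and}\qquad M\sqrt\gamma\,e^{-\sqrt{2\log\gamma\log n}}\,.
$$
The empirical measure misses the first constant for every $b>0$. For a Gaussian measure with polynomially decaying eigenvalues, our estimator is asymptotically as accurate in $W_2$ as the best $n$-point measure chosen with full knowledge of $\mu$.

The closest earlier work on the upper bounds concerns $k$-means. It was used as a Wasserstein estimator in \cite{CR}. For bounded laws in a Hilbert space, additive bounds on its excess risk are given in \cite{BDL,FMN}, the better of order $\sqrt{k/n}$ up to logarithms. Such a bound is adequate for $p=2$ and bounded support when the rate is logarithmic. For geometric decay it requires $k\le ne^{-c\sqrt{\log n}}$, which changes the constant. Our remainder is instead measured relative to the quantization errors of $\mu$. Sources of individual tools are given where they are used.

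\paragraph{Notation.}
$\BB_x^r$ is the closed ball with center $x$ and radius $r$, and $d(x,S)=\inf_{y\in S}\|x-y\|$.\\
For a real or $\X$-valued random variable, $\|Y\|_p=(\E\|Y\|^p)^{1/p}$.\\
$Q_\#\mu$ is the image of $\mu$ under a map $Q$.\\
$e_{m,p}(\mu)=\inf_{1\le|S|\le m}\|d(X,S)\|_p$, with $X\sim\mu$, is the quantization error.\\
For sequences, $a_n\sim b_n$ means $a_n/b_n\to1$. Limits are taken with $B,M,p,q$ fixed.\\
The constant $c$ may change from line to line.

\section{The general minimax risk}\label{sec:general}
A \emph{body} is a compact, convex set $B=-B\subset\X$ whose linear span is infinite dimensional. Its gauge is $\rho(x)=\inf\{a>0:x\in aB\}\in[0,\infty]$. For $M>0$ and $1\le p<q\le\infty$ define
$$
\cP(B,q,M)=\{\mu:\|\rho(X)\|_q\le M\text{ for }X\sim\mu\}\,,\qquad
R_n=\inf_{\tilde\mu}\sup_{\mu\in\cP(B,q,M)}\E W_p(\tilde\mu,\mu)\,.
$$
The infimum is over all estimators based on $n$ observations, possibly randomized.

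\subsection{Fractional covering in $\X$.}
Covering and packing radii can differ by a factor two, so an exact constant requires the right notion of size.

\begin{definition}
A fractional $\eps$-cover of $S\subset\X$ is a finite Borel measure $\lambda$ on $\X$ such that $\lambda(\BB_x^\eps)\ge1$ for every $x\in S$. Let $N^*_\eps(S)$ be the infimum of $\lambda(\X)$ over such measures, and put
$$
\eps_n=\eps_n(B)=\inf\{\eps>0:N_\eps^*(B)\le n\}\,.
$$
\end{definition}

Quantities of this kind appear in source coding \cite{MP} and in convex geometry \cite{AR}. Let $N_\eps$ be the ordinary covering number, with centers in $\X$. Then $N_{2\eps}\le N_\eps^*\le N_\eps$, because a maximal set with mutual distances greater than $2\eps$ has disjoint $\eps$-balls. For a body it follows that $\eps_n>0$ and $\eps_n\downarrow0$.

Infinite dimensionality enters through the next lemma, which says that a constant factor in the sample size has no first order effect.

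\begin{lemma}\label{lem:slow}
For every body and every $K\in\mathbb N$ we have $\eps_{Kn}\sim\eps_n$. For every $\alpha>0$ there is $c=c(B,\alpha)$ such that
\begin{equation}\label{eq:potter}
\eps_m\le c(n/m)^\alpha\eps_n\,,\qquad 1\le m\le n\,.
\end{equation}
\end{lemma}

\subsection{A lower bound for all estimators.}
\begin{proposition}\label{pro:lower}
Let $B$ be a body and $n,K\in\mathbb N$. Every estimator satisfies
$$
\sup_{\mu(B)=1}\E W_1(\tilde\mu,\mu)\ge(1-2/K)\,\eps_{K^2n}(B)\,.
$$
\end{proposition}

The proof takes $\mu$ uniform on $Kn$ random points, most of which do not appear in the sample. Linear programming duality lets us spread these points so that an estimator has almost no chance of placing mass near the unseen ones.

\subsection{A matching upper bound.}
We round the observations to a set of $k\ll n$ points. The first lemma controls the rounding error by random coding. The second controls the sampling error after rounding, where constants no longer matter.

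\begin{lemma}\label{lem:code}
Let $B$ be a body and $1\le p<r<q\le\infty$. There are random sets $\Gamma_k$ with $1\le|\Gamma_k|\le k$ such that, uniformly over $\mu\in\cP(B,q,1)$, with $X\sim\mu$ independent of $\Gamma_k$:
\begin{enumerate}
\item[(i)] $\|d(X,\Gamma_k)\|_p\le(1+o(1))\eps_k$ as $k\to\infty$;
\item[(ii)] $\left(\int d(x,\Gamma_k)^r\mu(dx)\right)^{1/r}\le c\eps_k$ for every $k$ and every realization of $\Gamma_k$.
\end{enumerate}
In particular, $e_{k,p}(\mu)\le(1+o(1))\eps_k$ and $e_{k,r}(\mu)\le c\eps_k$ uniformly over the class.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $p<r\le2p$ and $0<\alpha<1/p-1/r$. If $\nu$ has a finite $r$th moment and $\hat\nu$ is its empirical measure of size $n$, then
$$
\|W_p(\hat\nu,\nu)\|_p\le c_{p,r,\alpha}\max_{1\le m\le n}(m/n)^\alpha e_{m,r}(\nu)\,.
$$
\end{lemma}

Lemma \ref{lem:chain} is a version of the tree argument of \cite{BLG}. Related comparisons between empirical and quantization errors are in \cite{Boe}.

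\begin{theorem}\label{thm:minimax}
For every body $B$, every $M>0$ and all $1\le p<q\le\infty$,
$$
R_n\sim M\eps_n(B)\,.
$$
\end{theorem}

The results of this section are proved in Appendix \ref{app:general}.

\section{Adaptation: dependence on the norm}\label{sec:adapt}
The sets $\Gamma_k$ depend on $B$. We now choose the rounding from the data.

\subsection{A rounded empirical measure.}
If $\X$ is uniformly convex, let $z(x_1,\dots,x_J)$ be the center of the smallest ball containing $x_1,\dots,x_J$. This center exists, is unique, and depends continuously on the points. In any other space put $z(x_1,\dots,x_J)=x_1$. For $n\ge3$ set
\begin{equation}\label{eq:param}
J=\lceil\log n\rceil\,,\qquad k=\lceil n/J^5\rceil\,,\qquad n_1=\lfloor n/2\rfloor\,.
\end{equation}
A \emph{candidate} is a point $z(X_{i_1},\dots,X_{i_J})$ with $i_1,\dots,i_J\le n_1$. A \emph{codebook} is a list of $2k$ candidates. Repetitions are allowed in both, and ties below are broken by the order of the indices.
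\begin{enumerate}
\item For $1\le j<J$, let $t_j$ be the smallest $t$ such that at least $jn_1/J$ of $X_1,\dots,X_{n_1}$ lie within distance $t$ of some codebook. Let $C_j$ be such a codebook, and put $C=\bigcup_jC_j$.
\item Let $Q(x)$ be the point of $C$ nearest to $x$ if $d(x,C)\le t_{J-1}$. Otherwise let $Q(x)=x$.
\item Let $\check\mu$ be the empirical measure of $Q(X_{n_1+1}),\dots,Q(X_n)$.
\end{enumerate}
The estimator $\check\mu$ has at most $n$ atoms and uses only the data and the normed space $\X$.

\begin{theorem}\label{thm:oracle}
There are numbers $\kappa_n\le2$, depending only on $\X$ and $n$ and tending to $1$ if $\X$ is uniformly convex, with the following property. Let $1\le p<q\le2p$ and $\alpha=(1/p-1/q)/4$. For every $\mu$ with a finite $q$th moment and all $n$ larger than an absolute constant,
$$
\|W_p(\check\mu,\mu)\|_p\le\kappa_n\,e_{k,p}(\mu)+\frac{c_{p,q}}{(\log n)^\alpha}\max_{1\le m\le k}\left(\frac mk\right)^\alpha e_{m,q}(\mu)\,,
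$$
where $k$ is given by \eqref{eq:param}.
\end{theorem}

The restriction $q\le2p$ loses nothing, since a higher moment implies a lower one. Uniform convexity is used only to show that a few points of a cluster nearly determine its smallest enclosing ball. This is the core-set argument of \cite{BC}; see \cite{Ivanov} for a related result in uniformly convex spaces. A codebook is then described by few sample indices, and it generalizes by sample compression \cite{LW}.

Call a body \emph{regular} if $\eps_{\lceil n/\log n\rceil}(B)\sim\eps_n(B)$. This slightly strengthens the conclusion of Lemma \ref{lem:slow}. Both of Lei's ellipsoids are regular.

\begin{corollary}\label{cor:adapt}
For every regular body $B$, every $M>0$ and all $1\le p<q\le\infty$,
$$
\limsup_{n\to\infty}\ \frac1{R_n}\sup_{\mu\in\cP(B,q,M)}\E W_p(\check\mu,\mu)\le
\begin{cases}1&\text{if $\X$ is uniformly convex,}\\2&\text{in general.}\end{cases}
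$$
\end{corollary}

The first case includes Hilbert spaces and $L^s[0,1]$ for $1<s<\infty$.

\begin{remark}
The convergence is not claimed to be uniform in $B$, and we do not know whether regularity can be dropped. We also make no claim that $\check\mu$ can be computed efficiently.
\end{remark}

\subsection{An example where adaptation costs a factor two.}
\begin{theorem}\label{thm:c0}
Suppose that $\X$ contains a linearly isometric copy of $c_0$. There is a family of mutually isometric regular bodies $B_s\subset\X$, indexed by $s\in\{-1,1\}^{\mathbb N}$, such that for all $1\le p<q\le\infty$ the following hold.
\begin{enumerate}
\item For every $s$, the minimax risk over $\cP(B_s,q,1)$ satisfies $R_n\sim1/(2\log\log n)$.
\item For every sequence of estimators not depending on $s$, and for almost every $s$ under independent fair signs,
$$
\liminf_{n\to\infty}\ \frac1{R_n}\sup_{\mu\in\cP(B_s,q,1)}\E W_p(\tilde\mu,\mu)\ge2\,.
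$$
\end{enumerate}
\end{theorem}

Thus both constants in Corollary \ref{cor:adapt} are optimal. For curves measured in the $L^2$ norm, ignorance of a regular body costs nothing to first order. In the supremum norm it can double the risk, even when the body is known up to isometry. Appendix \ref{app:adapt} contains the proofs for this section.

\section{Functional spaces}\label{sec:function}
Let $\X=\ell_2$. For $\tau_1\ge\tau_2\ge\dots>0$ with $\tau_m\to0$, consider the body
$$
B_\tau=\Big\{x:\sum_m(x_m/\tau_m)^2\le1\Big\}\,.
$$

\begin{theorem}\label{thm:ellipsoid}
For every such $\tau$, every $M>0$ and all $1\le p<q\le\infty$,
$$
R_n\sim Mv_n\,,\qquad v_n=\max_{d\ge1}\left(\frac{\tau_1\cdots\tau_d}n\right)^{1/d}.
$$
\end{theorem}

The covering estimate behind this formula follows the block decomposition of \cite{DPP}. For polynomial decay the corresponding entropy asymptotics are known \cite{LPentropy}. Proofs for this section are in Appendix \ref{app:function}.

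\subsection{Polynomial decay.}
For $0<t\le\sqrt2$ let $g(t)=-\frac12\log(t^2-t^4/4)$, and put
$$
I_b=\int_0^{2^{1/(2b)}}g(u^b)\,du\,.
$$

\begin{theorem}\label{thm:poly}
Let $\tau_m=m^{-b}$ with $b>0$, let $1\le p<q\le\infty$, and write $\cP=\cP(B_\tau,q,M)$. Then
$$
R_n\sim\sup_{\mu\in\cP}\E W_p(\check\mu,\mu)\sim M\left(\frac b{\log n}\right)^b,
$$
whereas the empirical measure satisfies
$$
\liminf_{n\to\infty}\ \frac1{R_n}\sup_{\mu\in\cP}\E W_p(\hat\mu,\mu)\ge\left(\frac{I_b}b\right)^b>1\,.
$$
\end{theorem}

So the upper constant in \cite[Theorem 4.1]{Lei} can be brought down asymptotically to $b^b$ and no further, and reaching it requires a different estimator. For $b=1$ we have $I_1=2\sqrt2-2\log(1+\sqrt2)=1.0656\ldots$. In the worst case the empirical measure then needs more than $n^{1.06}$ observations to match $\check\mu$ with $n$, for all large $n$.

\subsection{Exponential decay.}
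\begin{theorem}\label{thm:exp}
Let $\tau_m=\gamma^{-(m-1)}$ with $\gamma>1$, and let $1\le p<q\le\infty$. Then
$$
R_n\sim\sup_{\mu\in\cP(B_\tau,q,M)}\E W_p(\check\mu,\mu)\sim M\sqrt\gamma\,e^{-\sqrt{2\log\gamma\log n}}\,.
$$
\end{theorem}

We do not decide whether the empirical measure attains this constant.

\subsection{Functional principal components.}
Theorem \ref{thm:oracle} also gives sharp results for individual laws. Let $\mu$ be the law of $X=\sum_m\sigma_mZ_m\phi_m$, where $(\phi_m)$ is an orthonormal basis and the $Z_m$ are independent standard normal variables.

\begin{proposition}\label{pro:gauss}
If $\sigma_m\sim a\,m^{-b_0-1/2}$ with $a,b_0>0$, then
$$
\E W_2(\check\mu,\mu)\sim e_{n,2}(\mu)\sim a\left(\frac{2b_0+1}{2b_0}\right)^{1/2}\left(\frac{2b_0+1}{2\log n}\right)^{b_0}.
$$
\end{proposition}

The second equivalence is Theorem 2.2 of Luschgy and Pag\`es \cite{LPquant}. No measure with $n$ atoms is closer to $\mu$ than $e_{n,2}(\mu)$.

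For Brownian motion $W$ in $L^2[0,1]$, the proposition gives $\sqrt{\log n}\,\E W_2(\check\mu,\mu)\to\sqrt2/\pi=0.450\ldots$. For $\hat\mu$ the corresponding lower limit is at least $1/2$. This follows from the classical estimate $\log\PP(\|W\|\le t)\sim-1/(8t^2)$, since the expected $\mu$-mass within distance $t$ of the sample is at most $n\PP(\|W\|\le t/\sqrt2)$.

\appendix
\section{Proofs for the general minimax risk}\label{app:general}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
Fix $\eta>0$ and $K\in\mathbb N$. We cut $B$ into finitely many pieces and place $K$ separated copies of each piece inside $(1+\eta)B$.

Choose an integer $L\ge4/\eta$, put $\omega=1+1/L$, and choose $d$ with $\omega^d\ge K$. By the Hahn--Banach theorem there is a bounded linear map $P:\X\to\mathbb R^d$ sending $d$ linearly independent points of $B$ to a basis. Then $P(B)$ is a convex neighborhood of $0$. Give $\mathbb R^d$ the maximum norm.

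Since $KL^d\le(L+1)^d$, there is an injection $\varphi:\mathbb Z^d\times\{1,\dots,K\}\to\mathbb Z^d$ such that, for all $a\in\mathbb Z^d$,
$$
j\in La+\{0,\dots,L-1\}^d\quad\Longrightarrow\quad\varphi(j,i)\in(L+1)a+\{0,\dots,L\}^d.
$$
In particular $|\varphi(j,i)-\omega j|\le L$. For $h>0$ put
$$
A_j=B\cap P^{-1}(hj+[0,h)^d)\,,\qquad w_{j,i}=\omega h\varphi(j,i)-hj\,.
$$
Only finitely many $A_j$ are nonempty. For those, $hj$ is within $h$ of $P(B)$, so $w_{j,i}$ is within $(L+4)h$ of $(\omega^2-1)P(B)\subseteq(3/L)P(B)$. Fix $h$ so small that this implies $w_{j,i}\in(4/L)P(B)$. Choose $y_{j,i}\in\eta B$ with $Py_{j,i}=w_{j,i}$.

The sets $A_j+y_{j,i}$ lie in $(1+\eta)B$. Their images under $P$ lie in the cubes $\omega h\varphi(j,i)+[0,h)^d$, so their mutual distances are at least $h/(L\|P\|)$. If $2\eps$ is smaller than this, their closed $\eps$-neighborhoods are disjoint. Restricting a fractional cover to these neighborhoods, and using translation invariance and subadditivity of $N_\eps^*$, gives
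$$
N^*_{\eps/(1+\eta)}(B)=N^*_\eps((1+\eta)B)\ge K\sum_jN_\eps^*(A_j)\ge KN_\eps^*(B)\,.
$$
Letting $\eps\uparrow\eps_n$ yields $\eps_{Kn}\ge\eps_n/(1+\eta)$ for large $n$, which proves the first claim. It follows that $\eps_m\le2^\alpha\eps_{2m}$ for all but finitely many $m$. Iteration and monotonicity give \eqref{eq:potter}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:lower}]
Let $0<\eps'<\eps<\eps_{K^2n}$, and let $G\subset B$ be a finite $(\eps-\eps')$-net of $B$. The balls $\BB_y^{\eps'}$, $y\in\X$, have finitely many traces on $G$. A fractional cover of $G$ by these traces yields a fractional $\eps$-cover of $B$, so its mass is at least $K^2n$. By linear programming duality there is a probability measure $\pi$ on $G$ with
$$
\pi(\BB_y^{\eps'})\le\frac1{K^2n}\qquad\text{for all }y\in\X\,.
$$
Draw $Y_1,\dots,Y_{Kn}$ independently from $\pi$, and let $\mu$ be their empirical measure. Generate the sample by drawing $n$ independent uniform indices. Let $U$ be the set of indices not drawn, and put $A=\bigcup_{j\in U}\BB_{Y_j}^{\eps'}$.

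Given the drawn indices, the sample and any randomization of the estimator, the variables $(Y_j)_{j\in U}$ still have law $\pi$. Fubini's theorem gives $\E\tilde\mu(A)\le Kn/(K^2n)=1/K$. On the other hand, $\mu$ gives mass at least $1-1/K$ to $\{Y_j:j\in U\}$. Hence
$$
W_1(\tilde\mu,\mu)\ge\eps'\left(1-1/K-\tilde\mu(A)\right).
$$
Take expectations and let $\eps'\uparrow\eps_{K^2n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
We may assume $q<\infty$. Fix $\alpha>0$ with $r(1+\alpha)\le q$.

\textit{A set with the right order of error.} Given $m\ge1$, put $m_j=\lfloor m2^{-j-1}\rfloor$ for $j\ge0$. Whenever $m_j\ge1$, choose a $3\eps_{m_j}$-net $H_j$ of $B$ with at most $m_j$ points. The set $G_m=\{0\}\cup\bigcup_j2^jH_j$ has at most $m$ points.

Suppose $\rho(x)<\infty$, and let $j\ge0$ be minimal with $\rho(x)\le2^j$. If $m_j\ge1$, then \eqref{eq:potter} gives $d(x,G_m)\le3\cdot2^j\eps_{m_j}\le c2^{j(1+\alpha)}\eps_m$. If $m_j=0$, then $m<2^{j+1}$ and $\|x\|\le c2^j\eps_1\le c2^{j(1+\alpha)}\eps_m$. In both cases $d(x,G_m)\le c\eps_m(1\vee\rho(x))^{1+\alpha}$, so
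\begin{equation}\label{eq:crude}
\|d(X,G_m)\|_r\le c\eps_m\,.
\end{equation}

\textit{Improving the constant.} Fix an integer $A\ge2$. For $k\ge2A^3$ put $m=\lfloor k/(2A^3)\rfloor$ and $\eps=(1+1/A)\eps_m$. Take a fractional $\eps$-cover of $B$ with mass at most $2m$, and draw $Y_1,\dots,Y_{Am}$ independently from its normalization. The set
$$
\Gamma_k=G_{\lfloor k/2\rfloor}\cup\left\{aY_i:~i\le Am,~a\in\{1/A,2/A,\dots,A\}\right\}
$$
has at most $k$ points. If $\rho(x)\le A$, let $a$ be the least listed value with $a\ge\rho(x)$. With probability at least $1-e^{-A/2}$, some $Y_i$ is within $\eps$ of $x/a$. Therefore $d(X,\Gamma_k)\le(\rho(X)+1/A)\eps$ outside an event of probability at most $1/A+e^{-A/2}\le2/A$. On that event we use H\"older's inequality and \eqref{eq:crude}, obtaining
$$
\|d(X,\Gamma_k)\|_p\le(1+1/A)^2\eps_m+c(2/A)^{1/p-1/r}\eps_{\lfloor k/2\rfloor}\,.
$$
For fixed $A$, both radii are asymptotic to $\eps_k$ by Lemma \ref{lem:slow}. Letting $A=A_k\to\infty$ slowly enough proves (i). For the finitely many remaining $k$ take $\Gamma_k=G_k$. Part (ii) follows from \eqref{eq:crude} and \eqref{eq:potter}.
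\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $A$ be any number larger than the maximum in the statement. Put $\beta=1/p-1/r$ and $m_\ell=\lceil n4^{-\ell/\alpha}\rceil$ for $0\le\ell\le\ell^*$, where $\ell^*$ is the first index with $m_\ell=1$. Then $m_\ell\le cn4^{-\ell/\alpha}$.

Let $Y\sim\nu$. Choose sets $S_\ell$ with $|S_\ell|\le m_\ell$ and $\|d(Y,S_\ell)\|_r\le A4^\ell$, and let $\pi_\ell$ be a measurable nearest point map onto $S_\ell$. Define $Y_0=\pi_0(Y)$ and $Y_{\ell+1}=\pi_{\ell+1}(Y_\ell)$. Since $\|Y_{\ell+1}-Y_\ell\|\le\|Y_\ell-Y\|+d(Y,S_{\ell+1})$, induction gives
$$
\|Y_\ell-Y\|_r\le2A4^\ell\,,\qquad\|Y_{\ell+1}-Y_\ell\|_r\le6A4^\ell\,.
$$
Let $\nu_\ell$ and $\hat\nu_\ell$ be the images of $\nu$ and $\hat\nu$ under $\pi_\ell\circ\dots\circ\pi_0$. Write $\zeta_\ell=\hat\nu_\ell-\nu_\ell$ and $h_\ell(y)=\|y-\pi_{\ell+1}(y)\|$.

Extend $W_p$ to pairs of finite measures with equal mass. Leaving common mass in place shows that $W_p(\xi,\xi')\le W_p((\xi-\xi')^+,(\xi-\xi')^-)$. Moving $\zeta_\ell^+$ and $\zeta_\ell^-$ by $\pi_{\ell+1}$ and applying the triangle inequality therefore gives
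$$
W_p(\zeta_\ell^+,\zeta_\ell^-)\le2\Big(\sum_{y\in S_\ell}|\zeta_\ell(y)|h_\ell(y)^p\Big)^{1/p}+W_p(\zeta_{\ell+1}^+,\zeta_{\ell+1}^-)\,.
$$
For $w=\nu_\ell(y)$ we have $\E|\zeta_\ell(y)|\le(2w)\wedge\sqrt{w/n}\le2w^{p/r}n^{-p\beta}$, because $p\beta=1-p/r\le1/2$. By H\"older's inequality,
$$
\E\sum_{y\in S_\ell}|\zeta_\ell(y)|h_\ell(y)^p\le2(m_\ell/n)^{p\beta}\|Y_{\ell+1}-Y_\ell\|_r^p\,.
$$
Finally, $\zeta_{\ell^*}=0$, and both $W_p(\nu,\nu_0)$ and $\|W_p(\hat\nu,\hat\nu_0)\|_p$ are at most $A$. Summing over levels,
$$
\|W_p(\hat\nu,\nu)\|_p\le2A+cA\sum_{\ell\ge0}4^{\ell(1-\beta/\alpha)}\le cA\,.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
By scaling, take $M=1$. Proposition \ref{pro:lower} and Lemma \ref{lem:slow} give $\liminf R_n/\eps_n\ge1-2/K$ for every $K$.

For the upper bound, fix $r\in(p,q)$ with $r\le2p$, and fix $\alpha$ as in Lemma \ref{lem:chain}. Let $k=\lfloor n/K\rfloor$, and let $Q$ be a nearest point map onto $\Gamma_k$, drawn independently of the sample. Use the estimator $Q_\#\hat\mu$. Given $\Gamma_k$, it is the empirical measure of $\nu=Q_\#\mu$.

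For $m\ge k$ we have $e_{m,r}(\nu)=0$. For $m<k$, Lemma \ref{lem:code}(ii) and \eqref{eq:potter} give
$$
e_{m,r}(\nu)\le e_{m,r}(\mu)+c\eps_k\le c(k/m)^\alpha\eps_k\,.
$$
Lemma \ref{lem:code}(i) and Lemma \ref{lem:chain} now imply, uniformly over the class,
$$
\E W_p(Q_\#\hat\mu,\mu)\le\E W_p(\nu,\mu)+\E W_p(Q_\#\hat\mu,\nu)\le(1+o(1)+cK^{-\alpha})\eps_k\,,
$$
with $c$ independent of $K$. Use $\eps_k\sim\eps_n$ and then let $K\to\infty$.
\end{proof}

\section{Proofs for adaptation}\label{app:adapt}
\begin{lemma}\label{lem:core}
Let $J=\lceil\log n\rceil$. There are numbers $\kappa_n\le2$, tending to $1$ if $\X$ is uniformly convex, such that every nonempty finite set $S$ contained in a ball of radius $t$ lies within $\kappa_nt$ of $z(x_1,\dots,x_J)$ for some $x_1,\dots,x_J\in S$.
\end{lemma}

\begin{proof}
Taking all $x_i$ equal gives the factor $2$. Suppose that $\X$ is uniformly convex. Fix $\eta\in(0,1)$, and take $\delta\in(0,1)$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\eta$ imply $\|x+y\|/2\le1-\delta$. Let $R\le t$ be the smallest enclosing radius of $S$. We may assume $R>0$.

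We construct subsets $S_i\subseteq S$ whose smallest enclosing balls have centers $z_i$ and radii $r_i\le R$. Let $S_0$ be a pair realizing the diameter of $S$, so that $r_0\ge R/2$. If some $x\in S$ has $\|x-z_i\|>(1+\eta)R$, put $S_{i+1}=S_i\cup\{x\}$. Then $\|z_{i+1}-z_i\|\ge\eta R\ge\eta r_{i+1}$.

Every point of $S_i$ is within $r_{i+1}$ of both centers, and hence within $(1-\delta)r_{i+1}$ of their midpoint. Thus $r_i\le(1-\delta)r_{i+1}$. After $i$ steps we have $1/2\le(1-\delta)^i$, so the construction stops with at most $2+1/\delta$ points. The factor $1+\eta$ is therefore valid as soon as $J\ge2+1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\Lambda=\max_{m\le k}(m/k)^\alpha e_{m,q}(\mu)$. If $\Lambda=0$, then $\mu$ is a point mass and $\check\mu=\mu$. Otherwise, take the union of two nearly optimal $k$-point sets to obtain a deterministic set $C^*$ with $|C^*|\le2k$ such that $\xi=d(X,C^*)$ satisfies
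$$
\|\xi\|_p\le e_{k,p}(\mu)+\Lambda/J\,,\qquad\|\xi\|_q\le2\Lambda\,.
$$
Here $X\sim\mu$ is independent of the sample. Put $s=2kJ$, so that $s\le4n/J^4$ for large $n$. Define $r$ by $1/p-1/r=1/r-1/q=2\alpha$.

\textit{Step 1: uniform control of codebooks.} For a finite set $D$ let $F_D(t)=\mu\{x:d(x,D)\le t\}$, and let $\hat F_D$ be its empirical version based on $X_1,\dots,X_{n_1}$. Let $\mathcal E$ be the event that
$$
\sup_t|\hat F_D(t)-F_D(t)|\le\frac1{2J}
$$
holds for $D=C^*$ and for every codebook $D$.

A codebook is specified by a list of $s$ indices. Fix the list and condition on the observations it uses. The other observations, at least $n_1-s$ in number, are independent with law $\mu$. Omitting the used ones changes $\hat F_D$ by at most $s/n_1\le1/(4J)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function of size $N$ has uniform error greater than $u$ with probability at most $2e^{-2Nu^2}$. A union bound gives, for $n$ above an absolute constant,
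$$
\PP(\mathcal E^c)\le2(n^s+1)\exp\left(-\frac{n_1-s}{8J^2}\right)\le e^{-\sqrt n}\,.
$$
In Steps 2 and 3 we condition on $X_1,\dots,X_{n_1}$ and assume that $\mathcal E$ holds.

\textit{Step 2: the rounding error.} Let $f$ be the quantile function of $\xi$. For $1\le j<J$, at least $jn_1/J$ of the observations are within $f((j+\frac12)/J)$ of $C^*$. Split them into at most $2k$ groups according to the nearest point of $C^*$, and apply Lemma \ref{lem:core} to each group. This produces a codebook and proves the first of the inequalities
\begin{equation}\label{eq:quantile}
t_j\le\kappa_nf\left(\frac{j+1/2}J\right),\qquad F_C(t_j)\ge\frac{j-1/2}J\,.
\end{equation}
The second follows from $\mathcal E$ applied to $C_j\subseteq C$.

Let $h$ be the quantile function of $\|X-Q(X)\|$, a variable bounded by $d(X,C)\wedge t_{J-1}$. For $0<u<1-2/J$, apply \eqref{eq:quantile} with the least $j\ge1$ such that $(j-\frac12)/J\ge u$. This gives $h(u)\le\kappa_nf(u+2/J)$. For all $u\in(0,1)$, Markov's inequality gives
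$$
h(u)\le t_{J-1}\le\kappa_nf\left(1-\frac1{2J}\right)\le2(2J)^{1/q}\|\xi\|_q\,.
$$
Consequently, for $1\le a\le q$,
$$
\|X-Q(X)\|_a\le\kappa_n\|\xi\|_a+16J^{1/q-1/a}\Lambda\,.
$$
With $\nu=Q_\#\mu$, the choices $a=p$ and $a=r$ yield
\begin{equation}\label{eq:bias}
W_p(\nu,\mu)\le\kappa_ne_{k,p}(\mu)+cJ^{-\alpha}\Lambda\,,\qquad\|X-Q(X)\|_r\le20\Lambda\,.
\end{equation}

\textit{Step 3: the sampling error.} For $m<s$, by \eqref{eq:bias},
$$
e_{m,r}(\nu)\le e_{m,q}(\mu)+20\Lambda\le21(s/m)^\alpha\Lambda\,.
$$
For $m\ge s$ we use the set $C\cup C^*$, which has at most $s$ points. We have $Q(X)\in C$ unless $d(X,C)>t_{J-1}$. The latter event has probability at most $2/J$ by \eqref{eq:quantile}, and on it $Q(X)=X$. H\"older's inequality gives
$$
e_{m,r}(\nu)\le\big\|\xi\,\mathbf 1\{d(X,C)>t_{J-1}\}\big\|_r\le2(2/J)^{2\alpha}\Lambda\,.
$$
Conditionally, $\check\mu$ is an empirical measure of $\nu$ with size $n-n_1\ge n/2$. By Lemma \ref{lem:chain}, the conditional $L^p$ norm of $W_p(\check\mu,\nu)$ is at most
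$$
c\left((s/n)^\alpha+J^{-2\alpha}\right)\Lambda\le cJ^{-\alpha}\Lambda\,.
$$

\textit{Step 4: the exceptional event.} Choose $x_0$ with $\|X-x_0\|_q\le2e_{1,q}(\mu)\le2k^\alpha\Lambda$, and put $Z=\max_{i\le n}\|X_i-x_0\|$. Every candidate is within $Z$ of an observation, so $\check\mu$ is supported in $\BB_{x_0}^{2Z}$. Since $\|Z\|_q\le n^{1/q}\|X-x_0\|_q$, we get $\|W_p(\check\mu,\mu)\|_q\le6n^2\Lambda$. Therefore
$$
\|W_p(\check\mu,\mu)\mathbf 1_{\mathcal E^c}\|_p\le6n^2e^{-4\alpha\sqrt n}\Lambda\le cJ^{-\alpha}\Lambda\,.
$$
Adding this to \eqref{eq:bias} and the bound of Step 3 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Apply Theorem \ref{thm:oracle} with a moment order $q'\in(p,q)$ such that $q'\le2p$. By Lemma \ref{lem:code}, scaling and \eqref{eq:potter}, uniformly over the class,
$$
e_{k,p}(\mu)\le(1+o(1))M\eps_k\,,\qquad\max_{m\le k}(m/k)^\alpha e_{m,q'}(\mu)\le cM\eps_k\,.
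$$
Six iterations of $n\mapsto\lceil n/\log n\rceil$ give an integer smaller than $k$ when $n$ is large. Regularity and monotonicity thus imply $\eps_k\sim\eps_n$. Now use Theorem \ref{thm:minimax}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:c0}]
Let $(f_l)$ be the unit vectors of the copy of $c_0$. Extend their coordinate functionals to functionals $f_l^*$ of norm one on $\X$. Partition $\mathbb N$ into blocks $D_i$ with $|D_i|=i$, and define
$$
u_i=\sum_{l\in D_i}s_lf_l\,,\qquad\theta_i=\frac1{\log\log(i+15)}\,,\qquad
B_s=\Big\{\sum_ix_iu_i:\sum_i\frac{|x_i|}{\theta_i}\le1\Big\}\,.
$$
We have $\|\sum_ix_iu_i\|=\sup_i|x_i|$ and $1\ge\theta_i\downarrow0$. Hence the $B_s$ are mutually isometric bodies.

\textit{Part 1.} The points $\theta_iu_i$, $i\le n+1$, have mutual distances at least $\theta_{n+1}$. Thus $\eps_n\ge\theta_{n+1}/2$.

For the reverse bound let $m=\lfloor\exp(\log n/(\log\log n)^2)\rfloor$ and $\theta=\theta_m\sim1/\log\log n$. Choose $m'>m$ with $\theta_{m'}\le\theta/2$. We approximate $\sum_ix_iu_i\in B_s$ in three ranges.

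For $i\le m$, round $x_i$ toward zero to a multiple of $\theta/2$. Since $\sum_i|x_i|\le1$, there are at most $(2m+1)^{2/\theta}$ possible results.

For $m<i\le m'$, note that $\sum_{i>m}|x_i|\le\theta$. These coefficients therefore lie in one subinterval of $[-\theta,\theta]$ of length $\theta$. Replace all of them by a single multiple of $\theta^2$ in $[-\theta,\theta]$, with error at most $\theta/2+\theta^2$.

For $i>m'$, replace $x_i$ by zero.

This gives a $(\theta/2+\theta^2)$-net with at most $(2m+1)^{2/\theta}(2/\theta+1)=n^{o(1)}$ points. Hence $\eps_n\sim1/(2\log\log n)$. The bodies are regular, and Part 1 follows from Theorem \ref{thm:minimax}.

\textit{Part 2.} Draw $s$ at random, and let $\mu_{s,n}$ be uniform on the points $\theta_iu_i$ with $n<i\le n+n^2$. Let $U$ be the set of indices in this range that do not occur in the sample. Let $A$ be the union over $i\in U$ of the open balls with center $\theta_iu_i$ and radius $\theta_i$.

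If $y$ belongs to the $i$th ball, then $f_l^*(y)$ has sign $s_l$ for every $l\in D_i$. Given the sample and the randomization of the estimator, the signs in the unseen blocks are still independent and fair. So $Z_n=\tilde\mu(A)$ satisfies
$$
\E Z_n\le\sum_{i>n}2^{-i}=2^{-n}\,.
$$
This is summable, and therefore $\E(Z_n\mid s)\to0$ for almost every $s$. The unseen points carry mass at least $1-1/n$, whence
$$
W_1(\tilde\mu,\mu_{s,n})\ge\theta_{n+n^2}(1-1/n-Z_n)\,.
$$
Since $\mu_{s,n}(B_s)=1$, $W_p\ge W_1$ and $\theta_{n+n^2}\sim2R_n$, the claim follows.
\end{proof}

\section{Proofs for functional spaces}\label{app:function}
\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
Put $V(\eps)=\prod_m(1\vee(\tau_m/\eps))$, so that $V(\eps)\le n$ exactly when $\eps\ge v_n$. We show that for every $\eta\in(0,1)$ there is an integer $c_\eta$ such that
\begin{equation}\label{eq:V}
V(\eps)\le N_\eps^*(B_\tau)\,,\qquad N^*_{(1+\eta)\eps}(B_\tau)\le c_\eta V\big(\eps/(1+\eta)^2\big)\,.
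\end{equation}
These imply $v_n\le\eps_n$ and $\eps_{c_\eta n}\le(1+\eta)^3v_n$. Lemma \ref{lem:slow} then gives $\eps_n\sim v_n$, and Theorem \ref{thm:minimax} finishes the proof.

For the first inequality, let $d$ be the number of axes exceeding $\eps$. The case $d=0$ is trivial. Otherwise integrate $\lambda(\BB_x^\eps)\ge1$ over the section of $B_\tau$ by the first $d$ coordinates. Every ball of radius $\eps$ meets this subspace in a set of volume at most that of a $d$-dimensional $\eps$-ball. Fubini's theorem gives $\lambda(\X)\ge V(\eps)$.

For the second, choose $L$ with $(1+\eta)^L\ge1/\eta$. Group the coordinates into blocks
$$
D_0=\{m:\tau_m\le\eps\}\,,\qquad D_j=\{m:(1+\eta)^{j-1}<\tau_m/\eps\le(1+\eta)^j\}\quad(1\le j\le L)\,,
$$
and let $D_{L+1}$ contain the rest. Empty blocks are ignored. Let $E_j$ be the section of $B_\tau$ by the coordinates in $D_j$. We choose a fractional $\eps$-cover $\lambda_j$ of $E_j$ within its coordinate subspace.

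For $j=0$, a unit mass at the origin suffices. For $1\le j\le L$ we use Rogers' theorem \cite{Rogers}: a ball of radius $R\ge1$ in $\mathbb R^d$ can be covered by at most $cd^{5/2}R^d$ unit balls, with $c$ absolute. With $d=|D_j|$, this gives a cover of mass at most
$$
cd^{5/2}(1+\eta)^{jd}\le c_\eta\prod_{m\in D_j}\frac{(1+\eta)^2\tau_m}\eps\,.
$$
For $j=L+1$, every $\eps$-ball of the subspace centered in $E_j$ lies in $(1+\eta)E_j$. Take Lebesgue measure on the latter set, divided by the volume of an $\eps$-ball. Its mass is $\prod_{m\in D_j}((1+\eta)\tau_m/\eps)$. The product of all the masses is thus at most $c_\eta V(\eps/(1+\eta)^2)$.

Choose a finite set $\Sigma\subset(0,\infty)^{L+2}$, depending only on $\eta$, whose elements have Euclidean norm at most $1+\eta$, such that every nonnegative vector of norm at most one is dominated coordinatewise by an element of $\Sigma$. Then
$$
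B_\tau\subseteq\bigcup_{a\in\Sigma}\ \prod_ja_jE_j\,.
$$
For each $a$, take the product of the images of the $\lambda_j$ under dilation by $a_j$. This is a fractional cover of $\prod_ja_jE_j$ at radius $(\sum_ja_j^2)^{1/2}\eps\le(1+\eta)\eps$. Summing over $\Sigma$ proves \eqref{eq:V}.
\end{proof}

To bound the error of the empirical measure from below we use a uniform law on a separated set, as in \cite{Lei}. The next lemma supplies a large enough set. It is an analogue for ellipsoids of the classical lower bound for spherical codes \cite{Shannon}.

\begin{lemma}\label{lem:pack}
Let $0<\eps<\tau_1$ and $\log G(\eps)=\sum_{m:\,\eps<\sqrt2\tau_m}g(\eps/\tau_m)$. For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that $B_\tau$ contains at least $c_\eta G(\eps)$ points with mutual distances greater than $\eps/(1+\eta)$.
\end{lemma}

\begin{proof}
Restrict to the finitely many coordinates for which $r_m=1-\eps^2/(2\tau_m^2)$ is positive. Then $G(\eps)=\prod_m(1-r_m^2)^{-1/2}$. Let $Y,Y'$ be independent centered Gaussian vectors with independent coordinates of variance $r_m/(1-r_m^2)$. A two dimensional Gaussian integral gives
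$$
\E\exp\left\{\tfrac12\left[(1-r_m)(Y_m^2+Y_m'^2)-(Y_m-Y_m')^2\right]\right\}=(1-r_m^2)^{1/2}.
$$
Multiplying over $m$ and applying Markov's inequality,
\begin{equation}\label{eq:close}
\PP\left\{\|Y-Y'\|^2\le\eps^2\,\frac{\rho(Y)^2+\rho(Y')^2}2\right\}\le\frac1{G(\eps)}\,.
\end{equation}
The variable $S=\rho(Y)^2$ satisfies $\E S^2\le3(\E S)^2$. By the Paley--Zygmund and Markov inequalities, $\PP(\E S/2\le S\le32\E S)\ge\frac1{12}-\frac1{32}$. Hence, for some $a>0$, the shell $\{a\le\rho\le(1+\eta)a\}$ has probability at least $w>0$, where $w$ depends only on $\eta$.

Put $H=w^2G(\eps)$ and draw $N=\lceil H\rceil$ independent points from the law of $Y$ conditioned on this shell. By \eqref{eq:close}, the expected number of pairs within distance $a\eps$ is at most $N(N-1)/(2H)\le N/2$. Take a realization with at most $N/2$ such pairs and delete one point from each. At least $H/2$ points remain. Dividing them by $(1+\eta)a$ gives the required subset of $B_\tau$.
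\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Comparison of monotone sums with integrals gives, as $\eps\to0$,
$$
\log V(\eps)\sim\eps^{-1/b}\int_0^1\log(u^{-b})\,du=b\eps^{-1/b}\,,\qquad\log G(\eps)\sim I_b\eps^{-1/b}\,.
$$
Thus $\eps_n\sim v_n\sim(b/\log n)^b$ and $B_\tau$ is regular. Theorem \ref{thm:ellipsoid} and Corollary \ref{cor:adapt} prove the first claim.

For the second, take $M=1$ and $\eps=(I_b/((1+\eta)\log n))^b$. Lemma \ref{lem:pack} gives $N\ge n^{1+\eta+o(1)}$ points of $B_\tau$ separated by $\eps/(1+\eta)$. If $\mu$ is uniform on them, every sample misses mass at least $1-n/N$. Therefore
$$
W_p(\hat\mu,\mu)\ge W_1(\hat\mu,\mu)\ge\left(1-\frac nN\right)\frac\eps{1+\eta}\,.
$$
Let $n\to\infty$ and then $\eta\to0$. Finally, $g(t)>\max\{0,\log(1/t)\}$ on $(0,\sqrt2)$, so $I_b>b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
With $d_*=\sqrt{2\log n/\log\gamma}$ we have
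$$
\frac1d\log\frac{\tau_1\cdots\tau_d}n=\frac{\log\gamma}2-\sqrt{2\log\gamma\log n}-\frac{\log\gamma}{2d}(d-d_*)^2\,.
$$
The minimum of $(d-d_*)^2/d$ over positive integers tends to zero. Hence $\eps_n\sim v_n\sim\sqrt\gamma\,e^{-\sqrt{2\log\gamma\log n}}$. The body is regular because $\sqrt{\log n}-\sqrt{\log n-\log\log n}\to0$. Apply Theorem \ref{thm:ellipsoid} and Corollary \ref{cor:adapt}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:gauss}]
Since $\check\mu$ has at most $n$ atoms, $W_2(\check\mu,\mu)\ge e_{n,2}(\mu)$. For the upper bound, use Theorem \ref{thm:oracle} with $p=2$, $q=4$ and $\alpha=1/16$. The formula of \cite{LPquant} shows that $e_{k,2}(\mu)\sim e_{n,2}(\mu)$.

Choose $b\in(0,b_0)$ with $b+\alpha>b_0$. Let $\rho$ be the gauge of the ellipsoid with axes $m^{-b}$ in the basis $(\phi_m)$. As in \cite[Proposition 4.4]{Lei}, Minkowski's inequality gives
$$
\|\rho(X)\|_6^2\le\|Z_1\|_6^2\sum_mm^{2b}\sigma_m^2<\infty\,.
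$$
By Lemma \ref{lem:code} and \eqref{eq:potter}, $\max_{m\le k}(m/k)^\alpha e_{m,4}(\mu)=O((\log n)^{-b})$. The remainder in Theorem \ref{thm:oracle} is therefore $O((\log n)^{-b-\alpha})=o(e_{n,2}(\mu))$.
\end{proof}

\end{document}
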